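# On the Recourse Matrices for Which Affine Decision Rules Are Optimal in Multi-Stage Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the recourse matrices for which multi-stage distributionally robust optimization problems are optimally solved in affine decision rules for all affine right-hand sides. We assume fixed recourse, linear constraints that are enforced on the entire support, and a boundedness condition on the matrices. The characterization covers product, convex and arbitrary supports, as well as worst-case, moment-based and arbitrary monotone risk objectives. It can be tested in polynomial time. It contains the two-stage sufficient conditions of Georghiou, Tsoukalas and Wiesemann, and it shows that their stage-wise analogue is necessary, up to a change of variables, if neither the support nor the objective is restricted. Further matrices qualify over product or convex supports. We illustrate this with two models that involve lead times.

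**Keywords:** Affine Decision Rules; Multi-Stage Problems; Distributionally Robust Optimization.

## 1 Introduction

A multi-stage distributionally robust optimization problem asks for decisions that react to a sequence of observations and perform well under every distribution in an ambiguity set. Its variables are functions of the observed history, which makes the problem hard to solve and its solutions hard to store. A common remedy is to admit only affine functions (Ben-Tal et al., 2004; Kuhn et al., 2011).

Georghiou et al. (2026) identify two-stage problems in which this restriction costs nothing. Their main theorem requires a monotone objective, lower bounds whose matrix has a non-negative inverse, and upper bounds with non-negative coefficients. It holds for every support, ambiguity set and monotone risk measure. The authors point out that their conditions are not necessary, and they ask for an extension to multi-stage problems.

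This paper gives conditions that are necessary and sufficient for any number of stages. The difficulty that arises beyond two stages is that a decision may face constraints whose right-hand sides are revealed later. It must then guard against their worst case given the current history. This worst case is affine in the history if the support is a product and concave if the support is convex, and it has no structure in general. Nonlinear bounds need not force nonlinear decisions, since an affine function always fits between a concave lower bound and a convex upper bound that lies above it. We determine exactly how such bounds may interact.

Our contributions are the following.

(i) Under a boundedness condition, we characterize the fixed recourse matrices for which affine decision rules are optimal in every instance of a given class. One theorem covers eight classes of supports and objectives. If its conditions fail, there is a counterexample with at most two scalar uncertain parameters.

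(ii) We show that the conditions can be tested in polynomial time. For the largest class, they reduce to a stage-wise version of the conditions of Georghiou et al. (2026).

(iii) For worst-case and moment-based objectives over product or convex supports, we show that the boundedness condition alone makes $K$-adaptable affine decision rules optimal. The number $K$ is large, but it depends on neither the shape nor the dimension of the support.

The closest earlier result is due to Leclère (2026). He shows that affine rules solve a *two-stage* robust linear program for all right-hand sides and all compact convex uncertainty sets if and only if the homogenized dual feasible set is a simplicial cone. He extends this to ambiguity sets that prescribe the mean and the support. Sufficiency for covering problems appears in El Housni and Goyal (2017). Our condition (**P**) below imposes Leclère's criterion in every stage. Private rows, affine majorants, the facet-counting test and a counterexample on the square all appear in his work, and the square goes back to Namioka and Phelps (1969). Our other two conditions are void in his setting, and to our knowledge no characterization was known beyond two stages. Leclère also proves necessity for each *fixed* compact convex set that is not a simplex. We do not extend that refinement.

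Other results exploit particular supports or dynamics. Bertsimas and Goyal (2012) treat simplices. Bertsimas et al. (2010) and Iancu et al. (2013) give sufficient conditions for multi-stage robust problems with a scalar state. Murthy and Padmanabhan (2026) give sufficient conditions for affine state feedback in distributionally robust control with decomposable ambiguity and action sets. Qi and Yang (2026) certify two-stage decision rules after the problem has been solved. Our necessity statements concern guarantees that hold for all right-hand sides, so they do not conflict with these results. Our main tools are the classical sandwich theorem and Fourier–Motzkin elimination, which Zhen et al. (2018) brought to adjustable robust optimization.

Section 2 states the characterization, Section 3 treats $K$-adaptability, Section 4 gives two applications, and Section 5 concludes. All proofs are in the appendix.

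## 2 Optimality of Affine Decision Rules

A decision $x\in\mathcal X$ is taken here-and-now. In each recourse stage $t=1,\dots,T$, a vector $\xi_t$ is observed and a decision $y_t\in\mathbb R^{n_t}$ is taken. Either vector may have dimension zero. Two-stage problems correspond to $T=1$. The vector $\xi=(\xi_1,\dots,\xi_T)$ has a non-empty closed support $\Xi$. We write $\xi^t=(\xi_1,\dots,\xi_t)$, and $\Xi^t$ is the corresponding projection of $\Xi$.

A *policy* is a Borel function $y=(y_1,\dots,y_T)$ on $\Xi$ in which $y_t$ depends only on $\xi^t$. It is an *affine decision rule* if each $y_t$ is an affine function of $\xi^t$. We study the problem

$$
\begin{array}{ll}
\text{minimize} & \Phi\big[f(x,Cy(\xi);\xi)\big]\\
\text{subject to} & By(\xi)\ge b(x;\xi)\quad\forall \xi\in\Xi\\
& x\in\mathcal X,\quad y\text{ a policy},
\end{array}
\tag{1}
$$

where $\Phi[Z]=\sup_{\mathbb P\in\mathcal P}\rho_{\mathbb P}[Z]$ is the worst-case risk over an ambiguity set $\mathcal P$. We assume that $\Phi$ is defined and monotone on the Borel functions $Z:\Xi\to\mathbb R\cup\{+\infty\}$. The function $f$ is Borel, may take the value $+\infty$, and is non-decreasing in its second argument. The *affine restriction* of (1) admits only affine decision rules.

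Every row of $B$ is assigned to a stage. A row of stage $t$ involves only $y_1,\dots,y_t$, and its right-hand side is affine in $\xi^t$. The row need not involve $y_t$, which allows for lead times. We call $(B,C)$, together with the stages of its rows and columns, the *recourse structure*. All remaining data form an *instance*. Our boundedness condition is:

(**R**) If $By\ge0$ and $Cy\le0$, then $By=0$ and $Cy=0$.

It holds, for example, if the sets $\{y: By\ge b,\ Cy\le v\}$ are bounded. Corollary 2 removes it in part.

We classify instances by two numbers. The support has *type* $\sigma=0$ if it is a product $\Xi_1\times\dots\times\Xi_T$, and it has type $\sigma=1$ if it is convex. Every support has type $\sigma=2$. Likewise, every objective has type $\alpha=2$. The objective has type $\alpha\in\{0,1\}$ if

$$
f(x,v;\xi)=\max_k\{v_k+g_k(x;\xi)\}
\quad\text{and}\quad
\Phi[Z]=\inf\{\Phi[\tau]:\tau\in\mathcal T_\alpha,\ \tau\ge Z\text{ on }\Xi\}
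\tag{2}
$$

for all real-valued Borel functions $Z$, where:

- for $\alpha=0$, the $g_k$ are affine in $\xi$, and $\mathcal T_0$ consists of the affine functions;
- for $\alpha=1$, the set $\Xi$ is convex, the $g_k$ are real-valued and concave in $\xi$, and $\mathcal T_1$ consists of the real-valued convex Borel functions.

Linear costs arise when $C$ has one row. The worst case $\Phi[Z]=\sup_\Xi Z$ satisfies (2) with constant functions $\tau$. Moment ambiguity sets satisfy (2) by classical duality (Isii, 1962), which we record in the form we need.

**Proposition 1.** *Let $\mathcal P(m,\gamma)$ contain the distributions on $\Xi$ under which $\xi$ and a Borel map $\phi:\Xi\to\mathbb R^J$ are integrable, with $\mathbb E[\xi]=m$ and $\mathbb E[\phi(\xi)]\le\gamma$. Let $(m,\gamma)$ lie in the relative interior of the set of pairs $(m',\gamma')$ for which $\mathcal P(m',\gamma')$ contains a finitely supported distribution. Then the worst-case expectation over $\mathcal P(m,\gamma)$ satisfies the second identity in* (2) *with $\alpha=0$ if $J=0$, and with $\alpha=1$ if $\Xi$ and the components of $\phi$ are convex.*

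Type $\alpha=1$ thus allows upper bounds on variances and mean absolute deviations. The instances of type $(\sigma,\alpha)=(2,1)$ are those of type $(1,1)$, so we exclude the pair $(2,1)$ throughout. This leaves eight types.

Our conditions refer to a backward elimination of the decisions. Let

$$
A=\begin{pmatrix}B\\-C\end{pmatrix}.
$$

We call the rows of $B$ *constraint rows* and those of $-C$ *cost rows*, and we assign the cost rows to stage $T$. For $t=T,\dots,1$, we proceed as follows.

1. The matrix $A_t$ consists of the stage-$t$ rows of $A$ and, if $t<T$, the rows inherited from stage $t+1$. Let $N_t$ be its column block for $y_t$.
2. Choose one generator for each extreme ray of the cone $\Lambda_t=\{\lambda\ge0:\lambda^\top N_t=0\}$. These generators are the *circuits* of stage $t$.
3. If $t>1$, stage $t-1$ *inherits* the row $\lambda^\top A_t$ from each circuit $\lambda$. This row involves only $y_1,\dots,y_{t-1}$. Zero rows and repeated rows are kept.

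A circuit $\lambda$ *contains* row $i$ if $\lambda_i>0$. A row of $A_t$ is *private* if exactly one circuit contains it.

Given a type $(\sigma,\alpha)$, we attach a *level* to each row. Constraint rows have level $0$, and cost rows have level $\alpha$. The level of the row inherited from $\lambda$ is the maximum of $\sigma$ and the levels of the rows in $\lambda$. The levels $0$, $1$ and $2$ stand for affine, concave and arbitrary right-hand sides. We require the following in every stage.

(**P**) Every circuit contains a private row.

(**S**) Rows of positive level are not shared, that is, they are private.

(**M**) Rows of level 2 are not merged, that is, a circuit that contains such a row contains no other row of positive level.

**Theorem 1.** *Fix a recourse structure that satisfies* (**R**) *and one of the eight types $(\sigma,\alpha)$. The following statements are equivalent.*

(i) *Problem* (1) *and its affine restriction have the same optimal value in every instance of type $(\sigma,\alpha)$.*

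(ii) *They have the same optimal value in every instance of type $(\sigma,\alpha)$ that has no here-and-now decision, a worst-case objective, a compact support and at most two scalar uncertain parameters.*

(iii) *Conditions* (**P**)*,* (**S**) *and* (**M**) *hold.*

*If these statements hold with $\alpha=2$, then optimality is point-wise. That is, in every instance of type $(\sigma,2)$ and for every $x$ that admits a feasible policy, some feasible affine decision rule $y^\star$ satisfies $Cy^\star\le Cy$ on $\Xi$ for all feasible policies $y$.*

The theorem requires neither a bounded support, nor relatively complete recourse, nor attainment of the optimal value. Sufficiency is proved for each fixed $x$. It is therefore enough that (**R**), (**P**), (**S**) and (**M**) hold after deleting constraints that are redundant at an optimal $x$.

For $\alpha=0$, the theorem has a graphical form. Draw an arc from each circuit of stage $t+1$ to every circuit of stage $t$ that contains its inherited row.

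| Supports | Affine decision rules are always optimal if and only if |
|---|---|
| product | (**P**) holds |
| convex | (**P**) holds and no node has two outgoing arcs (a forest) |
| arbitrary | (**P**) holds and the graph consists of disjoint directed paths |

**Example 1.** A scalar order $y_1$ is placed after a signal $\xi_1$ is observed and before the demand $\xi_2$ is known. There are no constraints, and the cost is $|y_1-\xi_2|$, so that $C=(1,-1)^\top$. Stage 1 inherits the rows $-y_1$ and $y_1$, both of level $\max\{\sigma,\alpha\}$. They form a single circuit. Hence (**P**) and (**S**) hold, and (**M**) holds exactly when $\sigma,\alpha\le1$. An affine order is thus optimal on every convex support, both in the worst case and under the ambiguity sets of Proposition 1. It is not optimal on the support $\{(\theta,\theta^2):\theta\in[0,1]\}$.

For the largest class of instances, the conditions become explicit.

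**Corollary 1.** *Under* (**R**)*, the statements of Theorem 1 hold for type $(2,2)$ if and only if there is a set $\mathcal I$ of constraint rows such that:*

(a) *for each $t$, the stage-$t$ rows in $\mathcal I$, restricted to the columns of $y_t$, are linearly independent;*

(b) *$C=GB_{\mathcal I}$, and the remaining constraint rows equal $-DB_{\mathcal I}$, for some matrices $G,D\ge0$.*

*In that case, some affine decision rule solves $B_{\mathcal I}y=b_{\mathcal I}(x;\xi)$. It minimizes every component of $Cy$ over $\{y:By\ge b(x;\xi)\}$ whenever this set is non-empty.*

**Remark 1 (The Two-Stage Theorem).** Theorem 1 of Georghiou et al. (2026) follows from Corollary 1 with $T=1$. At their optimal first-stage decision, let $B$ be the square matrix $B_{\mathcal I}$ of their assumption (**B**), let $C$ be the identity, and let $G=B^{-1}\ge0$. Condition (**R**) holds because $By\ge0$ implies $y\ge0$. Set $f=+\infty$ where their upper bounds are violated. This keeps $f$ non-decreasing by their assumptions (**F**) and (**D**). The rule of Corollary 1 then attains the optimal second-stage cost in every scenario.

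Conversely, in the variables $z=B_{\mathcal I}y$, property (b) describes monotone costs, one lower bound per variable, and upper bounds with non-negative coefficients. Up to this change of variables, their structure is thus the only one satisfying (**R**) that works for all right-hand sides, supports and objectives.

For linear costs, necessity in the types $(\sigma,2)$ does not depend on unusual objectives.

**Proposition 2.** *Assume* (**R**)*, let $C=c^\top$ have one row, and suppose that* (**P**)*,* (**S**) *or* (**M**) *fails for type $(\sigma,2)$. Then the affine restriction has a strictly larger optimal value in an instance that minimizes $\mathbb E_{\mathbb P}[c^\top y]$ for a single distribution $\mathbb P$ with a compact support of type $\sigma$. The gap persists for all sufficiently small 1-Wasserstein balls around $\mathbb P$ on this support.*

Fourier–Motzkin elimination can create exponentially many rows, but (**P**) prevents this.

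**Proposition 3.** *For rational $B$ and $C$ and any type, one can decide in polynomial time whether* (**R**)*,* (**P**)*,* (**S**) *and* (**M**) *all hold.*

**Corollary 2.** *Let $\alpha\le1$, and do not assume* (**R**)*. Delete every row of $A$ that has weight zero in all $w\ge0$ with $w^\top A=0$. Then* (1) *and its affine restriction have the same optimal value in all instances of type $(\sigma,\alpha)$ with bounded support if and only if the remaining rows satisfy* (**P**)*,* (**S**) *and* (**M**)*.*

For $T=1$, one cost row and type $(1,0)$, this is the simpliciality criterion of Leclère (2026, Theorem 1).

## 3 Optimality of K-Adaptable Affine Decision Rules

We call a policy *$K$-adaptable* if there are $K$ affine decision rules such that, in each scenario, the policy agrees with one of them. The policy itself must remain non-anticipative.

Two-stage linear problems have optimal piecewise affine rules (Garstka and Wets, 1974; see also Bertsimas et al., 2020). With more stages, the worst-case bounds on a decision can be curved, for example when the support is an ellipsoid. Finitely many pieces are nevertheless enough.

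**Theorem 2.** *For every recourse structure that satisfies* (**R**)*, there is a finite $K$ such that restricting* (1) *to $K$-adaptable policies preserves the optimal value in every instance of type $(\sigma,\alpha)\in\{0,1\}^2$. For each of the other four types, the recourse structure of Example 1 has an instance in which no finite $K$ preserves the optimal value.*

The theorem needs none of (**P**), (**S**) and (**M**). The value of $K$ given by its proof is too large for computation.

## 4 Applications

We consider two stylized models in which decisions are taken before the demands they serve are known.

### 4.1 Distribution with Lead Times

A good is distributed along an arborescence whose root $0$ is a factory. The flow $y_e$ on arc $e$ is fixed in a prescribed stage $t_e$. Each node $j\ne0$ has a non-negative demand $b_j(\xi)$ that is affine in $\xi$ and may remain unknown until stage $T$. The constraints, all assigned to stage $T$, are

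$$
\sum_{e\text{ into }j}y_e-\sum_{e\text{ out of }j}y_e\ \ge\ b_j(\xi)\qquad\forall j\neq0.
$$

They imply $y\ge0$. The cost is the total quantity that leaves the factory. There are no other arc costs and no capacities.

**Observation 1.** *For every choice of the stages $t_e$, affine decision rules are optimal in all instances of this problem of type $(\sigma,\alpha)\in\{0,1\}^2$.*

This includes budget and ellipsoidal supports that couple the stages. On such supports, the smallest safe shipments are in general nonlinear functions of the history.

### 4.2 Production Planning with Lead Times

Each scalar production quantity $y_j$ is fixed in a prescribed stage. It must cover its own demand and the needs of other activities:

$$
y_j\ \ge\ b_j(x;\xi)+\sum_l Q_{jl}\,y_l\qquad\forall j.
$$

Here $Q\ge0$ has spectral radius below one, as is the case for an acyclic bill of materials. A constraint may be assigned to any stage by which its variables have been fixed and its right-hand side has been revealed. Let $C$ be the identity. Capacity limits with non-negative coefficients can be included in $f$.

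**Observation 2.** *If the support is a product, then affine decision rules are optimal in this problem for every non-decreasing cost, every ambiguity set and every monotone risk measure.*

Without uncertainty, this is the least-element property of Leontief systems (Cottle and Veinott, 1972). The observation does not extend to convex supports: a single stage-2 constraint on a stage-1 quantity violates (**M**) for type $(1,2)$.

## 5 Conclusion

Under (**R**), three conditions on the backward elimination decide whether a recourse structure admits optimal affine decision rules in every instance of a given type. The conditions become stricter as the supports and objectives become more general. In the most general case, they leave only the stage-wise version of the structure found by Georghiou et al. (2026).

Our counterexamples are free to choose the support and every right-hand side. A multi-stage characterization for one fixed support, or for problems in which designated constraints are deterministic, remains open.

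## Appendix: Proofs

**Proof of Proposition 1.** By monotonicity, the infimum in (2) is at least $\Phi[Z]$. We may therefore assume $\Phi[Z]<\infty$. Let $V(m',\gamma')$ be the supremum of $\mathbb E[Z]$ over the finitely supported members of $\mathcal P(m',\gamma')$. This function is concave and non-decreasing in $\gamma'$. It is finite at the relative interior point $(m,\gamma)$ of its domain, because $V(m,\gamma)\le\Phi[Z]$. Hence it is proper and has a supergradient $(p,q)$ there (Rockafellar, 1970, Theorems 7.2 and 23.4), and monotonicity gives $q\ge0$. Dirac distributions show that

$$
Z(\xi)\le V(\xi,\phi(\xi))\le V(m,\gamma)+p^\top(\xi-m)+q^\top(\phi(\xi)-\gamma)=:\tau(\xi).
$$

We have $\tau\in\mathcal T_\alpha$ and $\Phi[\tau]\le V(m,\gamma)\le\Phi[Z]$. □

The proof of Theorem 1 needs some notation and four lemmas. Write $A_t=W_tA$, where $W_t\ge0$ is defined recursively. Its row is a unit vector for a stage-$t$ row of $A$, and it is $\lambda^\top W_{t+1}$ for the row inherited from $\lambda$. We use three standard facts about linear inequalities (Schrijver, 1986, Chapters 7 and 8).

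- *Farkas' lemma.* The system $N_tz\ge u$ is solvable if and only if $\lambda^\top u\le0$ for all circuits $\lambda$ of stage $t$.
- *Projection.* Vectors $y_1,\dots,y_t$ can be completed to satisfy the rows of stages $t,\dots,T$ of $Ay\ge r$ if and only if $A_ty\ge W_tr$. This follows from Farkas' lemma in the stages $T,\dots,t+1$.
- *Basic solutions.* A solvable system $Nz\ge u$ has a minimal face $\{z:N_Jz=u_J\}$. It is therefore solved by $N_J^+u_J$ for some row set $J$, where $+$ denotes the pseudoinverse. Taking the first such $J$ in a fixed order gives a solution that is Borel in $u$ and bounded for bounded $u$.

We call a pair $(\Xi,r)$ *admissible* if $\Xi$ has type $\sigma$ and is convex when $\alpha=1$, and if $r$ assigns a real function on $\Xi$ to each row of $A$ as follows. For a constraint row of stage $t$, the function is affine in $\xi^t$. For a cost row, it is affine, concave or arbitrary according to whether $\alpha=0$, $1$ or $2$.

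**Lemma 1.** *Assume* (**R**)*. In each stage $t$, there is a strictly positive $\bar\lambda\in\Lambda_t$ such that $-\bar\lambda^\top A_t$ is a combination, with positive weights, of all rows of $A$ from earlier stages. Every row of $A_t$ lies in a circuit, the circuits span $\ker N_t^\top$, and the support of one circuit never contains the support of another.*

**Proof.** By Stiemke's lemma, (**R**) is equivalent to the existence of $w>0$ with $w^\top A=0$. For $t=T$, let $\bar\lambda$ be the stage-$T$ part of $w$. It lies in $\Lambda_T$ because earlier rows do not involve $y_T$.

Suppose that $\bar\lambda$ has been found for stage $t$. Subtracting a small multiple of the sum of all circuits keeps it in $\Lambda_t$, so $\bar\lambda$ is a combination of all circuits with positive weights. These weights and the stage-$(t-1)$ part of $w$ form the required vector for stage $t-1$. It lies in $\Lambda_{t-1}$ for the same reason as before.

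Every row lies in a circuit since $\bar\lambda>0$. For $\nu\in\ker N_t^\top$ and small $\varepsilon>0$, we have $\bar\lambda+\varepsilon\nu\in\Lambda_t$, which proves the claim about the span. Finally, if the support of a circuit $\lambda$ contains that of a circuit $\nu$, then $\lambda-\varepsilon\nu\in\Lambda_t$ for small $\varepsilon>0$. Extremality then forces $\nu=\lambda$. □

The next lemma is the classical sandwich theorem, applied repeatedly.

**Lemma 2.** *Let $u_1,\dots,u_k$ be real concave functions on a non-empty convex set $\Theta$, and let $\sum_i\lambda_iu_i\le0$ on $\Theta$ for some $\lambda>0$. Then there are affine functions $a_i\ge u_i$ with $\sum_i\lambda_ia_i\le0$ on $\Theta$, and with $a_i=u_i$ whenever $u_i$ is affine.*

**Proof.** We replace the non-affine functions one at a time. The function $u_j$ lies below the convex function $h=-\sum_{i\ne j}\lambda_iu_i/\lambda_j$. The convex sets $\{(\theta,z):\theta\in\Theta,\ z<u_j(\theta)\}$ and $\{(\theta,z):\theta\in\Theta,\ z\ge h(\theta)\}$ are disjoint. Hence a hyperplane separates them without containing both (Rockafellar, 1970, Theorem 11.3). Both sets project onto $\Theta$, so a vertical separating hyperplane would contain both. The hyperplane is therefore the graph of an affine function $a_j$ with $u_j\le a_j\le h$. Replacing $u_j$ by $a_j$ preserves the hypothesis. □

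**Lemma 3.** *Assume* (**R**)*,* (**P**)*,* (**S**) *and* (**M**)*, and let $(\Xi,r)$ be admissible. If a policy $y^\circ$ satisfies $Ay^\circ\ge r$ on $\Xi$, then so does an affine decision rule. If $\alpha=2$, one rule serves for all right-hand sides of the cost rows for which such a policy exists.*

**Proof.** *Backward pass.* We define a function $r^t_i$ on $\Xi^t$ for each row $i$ of $A_t$. A stage-$t$ row of $A$ keeps its given right-hand side. The row inherited from $\lambda$ receives

$$
r^t_\lambda(\xi^t)=\sup\big\{\lambda^\top r^{t+1}(\xi^t,\xi_{t+1}):(\xi^t,\xi_{t+1})\in\Xi^{t+1}\big\}.
\tag{3}
$$

The function $\lambda^\top A_{t+1}y^\circ$ depends only on $\xi^t$. Backward induction therefore shows that $A_ty^\circ\ge r^t$ and that $r^t$ is finite.

A second induction shows that $r^t_i$ is affine at level 0 and concave at level 1. An inherited row has level 0 only if $\sigma=0$ and all rows in its circuit have level 0. In that case, (3) maximizes an affine function over a set that does not depend on $\xi^t$, and the result is affine. Level 1 occurs only if $\sigma=1$ or $\alpha=1$, so that $\Xi$ is convex. In that case, (3) partially maximizes a concave function over a convex set, and the result is concave.

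*Forward pass.* We construct affine $y_1,\dots,y_T$ in turn so that $A_ty\ge r^t$ on $\Xi^t$. Given $y_1,\dots,y_{t-1}$, move their contribution to the right-hand side. The requirement becomes $N_ty_t\ge u$, where $u-r^t$ is affine. Every circuit $\lambda$ satisfies $\lambda^\top u\le0$ on $\Xi^t$. For $t>1$, this holds because the row inherited from $\lambda$ is satisfied. For $t=1$, it holds because $\lambda^\top r^1\le\lambda^\top A_1y^\circ=0$.

We first find an affine $a\ge u$ with $\lambda^\top a\le0$ for all circuits. Set $a_i=u_i$ for the rows of level 0. By (**S**), every other row lies in exactly one circuit $\lambda$, so the circuits can be treated separately.

- If $\lambda$ contains exactly one row $j$ of positive level, set $a_j=-\sum_{i\ne j}\lambda_iu_i/\lambda_j$.
- If $\lambda$ contains several such rows, they all have level 1 by (**M**), and we apply Lemma 2.

By (**P**), each circuit $\lambda$ has a private row $j(\lambda)$. Define

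$$
a'=a-\sum_\lambda\frac{\lambda^\top a}{\lambda_{j(\lambda)}}\,e_{j(\lambda)},
$$

where $e_j$ is the $j$th unit vector. Then $a'$ is affine, $a'\ge a$, and $\lambda^\top a'=0$ for every circuit. By Lemma 1, $a'$ takes values in the range of $N_t$. Thus $y_t=N_t^+a'$ is affine and satisfies $N_ty_t=a'\ge u$. Every row of $A$ appears in some $A_t$, so $Ay\ge r$.

The construction never uses the values of $r^t_i$ for rows of level 2. If $\alpha=2$, the other functions $r^t_i$ do not depend on the right-hand sides of the cost rows. This proves the last claim. □

**Lemma 4.** *Assume* (**R**)*, and suppose that* (**P**)*,* (**S**) *or* (**M**) *fails. Then there are an admissible pair $(\Xi,r)$, with $\Xi$ compact, at most two scalar parameters and $r$ Lipschitz, and a finite set $S\subseteq\Xi$ with the following properties. A bounded policy satisfies $Ay\ge r$ on $\Xi$, but no affine decision rule satisfies $Ay\ge r$ on $S$.*

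**Proof.** Let $t$ be the last stage in which a condition fails.

*Step 1: Prescribing the right-hand sides of $A_t$.* Call a row $\pi$ of $A$ an *anchor* of row $i$ of $A_t$ if column $\pi$ of $W_t$ has exactly one non-zero entry, located in row $i$. A stage-$t$ row of $A$ is its own anchor. For the row inherited from $\lambda$, any anchor of a private row of $\lambda$ is an anchor. Since (**P**) holds after stage $t$, every row of $A_t$ has an anchor. The anchors of inherited rows belong to stages after $t$.

Moreover, every row of positive level is of one of two kinds:

(a) it has level $\alpha$ and a cost row as an anchor;

(b) it is inherited and has level $\sigma$.

In stage $T$, all such rows are of kind (a). If an inherited row has a level above $\sigma$, then its circuit contains a row of the same level. By induction, that row is of kind (a). It is private because (**S**) holds after stage $t$, so the inherited row is of kind (a) as well.

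Fix one anchor $\pi(i)$ for each row $i$ of $A_t$, and choose a cost row for rows of kind (a). Given functions $v_i$ on $\Xi$, set $r_{\pi(i)}=v_i/(W_t)_{i,\pi(i)}$, and set all other components of $r$ to zero. Then $W_tr=v$, and the rows of stages before $t$ have right-hand side zero.

In our instances, uncertainty is revealed only in the stages $t$ and $t+1$. There will be a continuous function $u(\xi_t)$ such that

$$
v(\xi)\le u(\xi_t)\quad\text{and}\quad\nu^\top u(\xi_t)\le0
\qquad\text{for all }\xi\in\Xi\text{ and all circuits }\nu\text{ of stage }t.
\tag{4}
$$

This yields a bounded feasible policy. Set $y_1,\dots,y_{t-1}$ to zero, and let $y_t$ be the basic solution of $N_ty_t\ge u(\xi_t)$. By projection, the later decisions can be chosen as a basic solution of the remaining rows. They are non-anticipative because $\xi$ is fully known in stage $t+1$.

Note also that $y_1,\dots,y_{t-1}$ are constant in every affine decision rule for these instances.

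*Step 2: Condition* (**P**) *fails.* Let $\lambda$ be a circuit without a private row, and take $\bar\lambda$ from Lemma 1. Scale $\lambda$ so that $\lambda\le\bar\lambda$ and $\lambda_i=\bar\lambda_i$ for some row $i$. This row lies in another circuit $\mu$, which we scale so that $\mu\le\bar\lambda$.

Let the vector $d^1$ equal $L$ on the rows outside $\lambda$ and $0$ elsewhere. Define $d^2$ in the same way from $\mu$. By Lemma 1, every circuit $\nu$ contains a row outside $\lambda$ or a row outside $\mu$. For large $L$, all circuits therefore satisfy $\nu^\top(d^1+d^2)\ge\nu_i$. Let the only uncertain parameters be $\xi_t=\theta\in[0,1]^2$, and set

$$
v=u=-e_i-\theta_1(d^1-e_i)-\theta_2(d^2-e_i).
$$

The resulting pair $(\Xi,r)$ is admissible for every type. At the four corners, which form the set $S$, the function $-u$ equals $e_i$, $d^1$, $d^2$ and $d^1+d^2-e_i$. Hence (4) holds.

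Suppose that an affine decision rule $y$ satisfies $Ay\ge r$ on $S$. The slack $s=A_ty-u$ is affine in $\theta$, and its corner values $s^{00},s^{10},s^{01},s^{11}$ are non-negative. The quantities $\lambda^\top A_ty$ and $\mu^\top A_ty$ involve only $y_1,\dots,y_{t-1}$, so they are constant. Lemma 1 gives $\bar\lambda^\top A_ty\le0$. Consequently,

$$
\lambda^\top(s^{10}-s^{00})+\mu^\top(s^{01}-s^{00})+\bar\lambda^\top s^{00}
\ \le\ -\lambda_i-\mu_i+\bar\lambda_i\ =\ -\mu_i\ <\ 0.
$$

Let $\omega$ be the component-wise minimum of $\lambda$ and $\mu$. Since $s^{11}+s^{00}=s^{10}+s^{01}$, the left-hand side equals

$$
\omega^\top s^{11}+(\lambda-\omega)^\top s^{10}+(\mu-\omega)^\top s^{01}+(\bar\lambda-\lambda-\mu+\omega)^\top s^{00}.
$$

All four weight vectors are non-negative, the last because $\lambda+\mu-\omega=\max\{\lambda,\mu\}\le\bar\lambda$. This is a contradiction.

*Step 3: Condition* (**P**) *holds, but* (**S**) *or* (**M**) *fails.* Let $\xi_t=\theta\in[-1,1]$.

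If (**S**) fails, a row $i$ of positive level lies in two circuits $\lambda$ and $\mu$. Scale them so that $\lambda_i=\mu_i=1$, and let $j$ and $k$ be private rows of $\lambda$ and $\mu$, respectively. Set

$$
u(\theta)=-|\theta|\,e_i+\theta\,e_j/\lambda_j-\theta\,e_k/\mu_k.
$$

Then $\lambda^\top u=\theta-|\theta|$ and $\mu^\top u=-\theta-|\theta|$. Every other circuit $\nu$ gives $\nu^\top u=-\nu_i|\theta|$.

If (**S**) holds and (**M**) fails, a circuit $\lambda$ contains a row $j$ of level 2 and another row $i$ of positive level. Both rows are private. Scale $\lambda$ so that $\lambda_i=1$, and set

$$
u(\theta)=-|\theta|\,e_i+|\theta|\,e_j/\lambda_j.
$$

Then $\nu^\top u=0$ for every circuit $\nu$.

In both cases, the second part of (4) holds. Moreover, for each $\theta$, some circuit that contains row $i$ is orthogonal to $u(\theta)$. All rows of that circuit are tight in every solution of $N_tz\ge u(\theta)$, so

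$$
N_tz\ge u(\theta)\quad\Longrightarrow\quad(N_tz)_i=-|\theta|.
\tag{5}
$$

It remains to express the terms in $|\theta|$ through admissible data. They occur only in rows of positive level. In a row of kind (a), we keep the term. Otherwise the row is of kind (b), and we replace $-|\theta|$ by a new parameter $\xi_{t+1}=\eta$. This defines $v$. If $\eta$ is not used, the support is $[-1,1]$. If it is used, then $\sigma\ge1$, and we take

$$
\Xi=\{(\theta,\eta):-1\le\eta\le-|\theta|\}\ \text{ if }\sigma=1,
\qquad
\Xi=\{(\theta,\eta):-1\le\eta=-|\theta|\}\ \text{ if }\sigma=2.
$$

The parameter $\eta$ enters $r$ affinely and only in stages after $t$. A positive multiple of $-|\theta|$ appears only in a cost row, and only if $\alpha\ge1$. A positive multiple of $|\theta|$ appears only in a cost row, and only if $\alpha=2$. If $\alpha=1$, then $\sigma\le1$ and $\Xi$ is convex. Hence $(\Xi,r)$ is admissible.

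The coefficient of $\eta$ is positive, except possibly in the level-2 row $j$ of the second case. That row uses $\eta$ only if $\sigma=2$, where $\eta=-|\theta|$. Thus $v\le u$ on $\Xi$, and (4) holds.

Let $S$ consist of the three scenarios $\theta\in\{-1,0,1\}$, with $\eta=-|\theta|$ if $\eta$ is used. On $S$ we have $v=u$. Suppose that an affine decision rule $y$ satisfies $Ay\ge r$ on $S$. At the origin we have $r=0$, so (**R**) gives $Ay(0)=0$. On $S$, it follows that

$$
N_t\big(y_t(\theta)-y_t(0)\big)=A_t\big(y(\xi)-y(0)\big)=A_ty(\xi)\ge u(\theta).
$$

By (5), an affine function of $\theta$ equals $-|\theta|$ at $-1$, $0$ and $1$. This is impossible. □

**Proof of Theorem 1.** Clearly (i) implies (ii).

To show that (ii) implies (iii), suppose that (iii) fails, and take $\Xi$, $r$ and $S$ from Lemma 4. Let $b$ be the part of $r$ on the constraint rows, and let $g_k$ be its component on the $k$th cost row. Use the function $f$ from (2) and the worst-case objective. This instance is of the kind described in (ii). A policy is feasible with objective value at most zero exactly when $Ay\ge r$ on $\Xi$. Hence the optimal value of (1) is at most zero.

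The affine restriction is bounded below by the linear program that considers only the scenarios in $S$. This program has no feasible point of value at most zero. A finite optimal value of a linear program is attained, so its value is positive or $+\infty$. Thus (ii) fails.

To show that (iii) implies (i), fix a feasible pair $(x,y^\circ)$. If there is none, both optimal values are $+\infty$.

If $\alpha=2$, apply Lemma 3 with the right-hand sides $b(x;\cdot)$ and $-Cy^\circ$. It gives a feasible affine decision rule $y^\star$ that does not depend on $y^\circ$ and satisfies $Cy^\star\le Cy^\circ$. This is the point-wise claim, and (i) follows from the monotonicity of $f$ and $\Phi$.

If $\alpha\le1$, let $Z$ be the cost of $y^\circ$, and take any $\tau\in\mathcal T_\alpha$ with $\tau\ge Z$. The right-hand sides $g_k(x;\cdot)-\tau$ are admissible for the cost rows, and $y^\circ$ satisfies them. Lemma 3 gives a feasible affine decision rule whose cost is at most $\tau$ on $\Xi$. The value of the affine restriction is therefore at most $\Phi[\tau]$, and by (2) it is at most $\Phi[Z]$. Taking the infimum over $(x,y^\circ)$ proves (i). □

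**Proof of Corollary 1.** Assume (a) and (b). By (a), forward substitution gives an affine decision rule $y^\star$ with $B_{\mathcal I}y^\star=b_{\mathcal I}$. Every vector $y$ with $By\ge b(x;\xi)$ satisfies $B_{\mathcal I}y\ge B_{\mathcal I}y^\star(\xi)$. By (b), $y^\star(\xi)$ then satisfies the remaining constraints, and $Cy^\star(\xi)\le Cy$. This proves the last claim of the corollary, as well as statement (i) of Theorem 1.

Conversely, assume (**P**), (**S**) and (**M**) for type $(2,2)$. All cost rows and inherited rows have level 2. They are therefore private, and no circuit contains two of them. Mark one private row in each circuit, and choose the row of level 2 if there is one. The unmarked rows are constraint rows. Let $\mathcal I$ collect them over all stages.

A vector in $\ker N_t^\top$ is a linear combination of circuits by Lemma 1. If it vanishes on the marked rows, all coefficients of this combination are zero. This proves (a).

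Scale each circuit $\lambda$ to have weight one on its marked row. Then $\lambda^\top A_t$ is that row plus a non-negative combination of rows in $\mathcal I$. It is a marked row of stage $t-1$ if $t>1$, and it is zero if $t=1$. Following these rows down to stage 1 shows that every row of $A$ outside $\mathcal I$ is a non-positive combination of the rows in $\mathcal I$. This is (b). □

**Proof of Proposition 2.** Take $\Xi$, $r$ and $S$ from Lemma 4, and write $r=(b,-\tau)$. Some feasible policy has cost at most $\tau$ on $\Xi$. If no affine decision rule satisfies the constraint rows on $S$, then any distribution with support $\Xi$ proves the claim.

Otherwise, minimize $\max_{\xi\in S}\{c^\top y(\xi)-\tau(\xi)\}$ over the affine rules that satisfy the constraint rows on $S$. This linear program has a value $\delta>0$. By duality, some distribution $\mathbb Q$ on $S$ satisfies $\mathbb E_{\mathbb Q}[c^\top y-\tau]\ge\delta$ for all these rules.

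The vector $w>0$ from the proof of Lemma 1 shows that $c^\top$ is a non-negative combination of the rows of $B$. Hence there is a constant $\kappa$ such that $c^\top y-\tau\ge-\kappa$ on $\Xi$ for all feasible policies. Let $\mathbb P=(1-\varepsilon)\mathbb Q+\varepsilon\mathbb Q'$, where $\mathbb Q'$ has support $\Xi$. For small $\varepsilon>0$, every feasible affine rule has expected cost at least $\mathbb E_{\mathbb P}[\tau]+\delta/2$, while the value of (1) is at most $\mathbb E_{\mathbb P}[\tau]$.

Passing to a Wasserstein ball cannot decrease the first bound. It increases the second by at most the radius times the Lipschitz constant of $\tau$. □

**Proof of Proposition 3.** Condition (**R**) is tested by a linear program. We then process the stages backwards and stop at the first violation. Under (**P**), a stage has at most as many circuits as rows. Hence no matrix $A_t$ that we meet has more rows than $A$.

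Let $d=\dim\ker N_t^\top$. By Lemma 1, the pointed cone $\Lambda_t$ has full dimension in this kernel. Use linear programs to remove redundant inequalities $\lambda_j\ge0$ one at a time. The remaining index set $J$ corresponds to the facets of $\Lambda_t$.

If (**P**) holds, the circuits are linearly independent, so $|J|=d$. Conversely, let $|J|=d$. The map $\lambda\mapsto\lambda_J$ is injective on the kernel because $\Lambda_t$ is pointed. It is thus an isomorphism that maps $\Lambda_t$ onto the non-negative orthant. The circuits are the preimages of the unit vectors, and the rows in $J$ are private. This tests (**P**) and lists the circuits, after which (**S**) and (**M**) are immediate.

It remains to bound the encoding lengths. Normalize the circuits as above, and choose anchors through the rows in $J$ as in Step 1 of Lemma 4. Let $E_t$ be the space of weight vectors on the rows of stages $t,\dots,T$ of $A$ that cancel $y_t,\dots,y_T$. By backward induction, every member of $E_t$ has the form $\nu^\top W_t$ with $\nu\in\ker N_t^\top$, so the vectors $\lambda^\top W_t$ span $E_t$. Their restrictions to their anchors are distinct unit vectors. Each $\lambda^\top W_t$ is therefore the unique member of $E_t$ with prescribed values $0$ or $1$ on these anchors. By Cramer's rule, its encoding length is polynomial in that of $A$. The same holds for the inherited row $\lambda^\top W_tA$. □

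**Proof of Corollary 2.** The remaining rows have a vanishing combination with strictly positive weights, so they satisfy (**R**). Lemmas 3 and 4 apply to them, also if no cost row remains. By Farkas' lemma, some vector $d$ satisfies $Ad\ge0$ with strict inequality in every deleted row.

Affine functions, and real concave functions on convex sets, are bounded above when the support is bounded. Adding a large multiple of $d$ to the affine rule of Lemma 3 therefore satisfies the deleted rows as well. In Lemma 4, give the deleted rows the right-hand side zero, and add a large multiple of $d$ to the bounded policy. Both lemmas thus hold for the full matrix $A$ over bounded supports, and the proof of Theorem 1 applies. □

**Proof of Theorem 2.** As in the proof of Theorem 1, it suffices to establish the first claim of Lemma 3 for $K$-adaptable policies, without (**P**), (**S**) and (**M**). The backward pass does not use these conditions. Since $\sigma,\alpha\le1$, either $\Xi$ is convex and all $r^t_i$ are concave, or the type is $(0,0)$ and all $r^t_i$ are affine.

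In the forward pass, we maintain a partition of $\Xi^t$ into cells on which the decisions up to stage $t$ are affine and satisfy $A_ty\ge r^t$. Each cell is the intersection of $\Xi^t$ with finitely many open or closed half-spaces. Let $\Theta\subseteq\Xi^t$ be the preimage of a cell of stage $t-1$, or let $\Theta=\Xi^1$ if $t=1$. This set is convex if $\Xi$ is. As before, we must solve $N_ty_t\ge u$ on $\Theta$, where $\lambda^\top u\le0$ for all circuits.

For each circuit $\lambda$, Lemma 2 gives affine functions $a_i^\lambda\ge u_i$ on its rows with $\sum_i\lambda_ia_i^\lambda\le0$. If $u$ is affine, we simply take $a_i^\lambda=u_i$. Let $a_i$ be the minimum of $a_i^\lambda$ over the circuits that contain row $i$. At least one such circuit exists by Lemma 1. Then $a\ge u$, and $\lambda^\top a\le0$ for all circuits. Hence $N_tz\ge a$ is solvable throughout $\Theta$, and we let $y_t$ be its basic solution.

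Split $\Theta$ by the signs of the differences $a_i^\lambda-a_i^\mu$, so that $a$ is affine on each part. Split each part further by the signs of the components of $N_t(N_t)_J^+a_J-a$ for all row sets $J$. On each resulting cell, $y_t$ is affine. The number of cells into which $\Theta$ is split is bounded in terms of the numbers of rows and circuits of stage $t$. The product of these bounds over all stages is the required $K$.

For the second claim, use the recourse structure of Example 1 with the worst-case objective. If $\alpha=2$, let $\xi_1\in[0,1]$ be the only parameter, and use the cost $|y_1-\xi_1^2|$. For type $(2,0)$, use the cost $|y_1-\xi_2|$ on $\{(\theta,\theta^2):\theta\in[0,1]\}$. In both cases, the optimal value of (1) is zero. A $K$-adaptable policy uses the same affine rule at three of the $2K+1$ points $0,1/(2K),\dots,1$, say at $\theta_1<\theta_2<\theta_3$. At one of them, its cost is at least $(\theta_3-\theta_2)(\theta_2-\theta_1)/2\ge1/(8K^2)$. □

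**Proof of Observation 1.** The cost row is the net inflow of the root, so $A$ is the node-arc incidence matrix. Its rows sum to zero, which gives (**R**).

We claim that the rows of $A_t$ are the sums of the node rows over the connected components formed by the arcs with $t_e>t$. This is clear for $t=T$. If it holds in stage $t$, then $N_t$ is the incidence matrix of the stage-$t$ arcs in the graph in which these components are contracted. A vector lies in $\ker N_t^\top$ exactly when it is constant on each connected component of that graph. The circuits are therefore the indicator vectors of those components, and the claim follows for stage $t-1$.

The circuits of each stage have disjoint supports, so (**P**) and (**S**) hold. No row has level 2, so (**M**) holds as well. Theorem 1 applies. □

**Proof of Observation 2.** The matrix $B=I-Q$ is a non-singular M-matrix. Such matrices have non-positive off-diagonal entries and non-negative inverses, and their principal submatrices and Schur complements are of the same kind (Berman and Plemmons, 1994). In particular, (**R**) holds.

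Consider type $(0,2)$. We maintain two properties for $t=T,\dots,1$. First, the level-2 rows of $A_t$ are non-positive. Second, all other rows of $A_t$ have level 0 and, together with the rows of earlier stages, form the Schur complement of $B$ onto the quantities fixed up to stage $t$. Both properties hold for $t=T$.

The rows of this Schur complement that belong to the stage-$t$ quantities all lie in $A_t$, since a constraint is never assigned to a stage before that of its own quantity. Call them pivot rows. They form a square block $H$ of $N_t$ with $H^{-1}\ge0$, and the other rows form a block $-E\le0$. A vector $(\lambda',\lambda'')$ therefore lies in $\Lambda_t$ exactly when $\lambda''\ge0$ and $\lambda'=(EH^{-1})^\top\lambda''$. Each circuit thus consists of one non-pivot row, which is private, and some pivot rows, which have level 0. This proves (**P**), (**S**) and (**M**) in stage $t$.

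Scale each circuit to have weight one on its non-pivot row. The rows inherited from non-pivot rows of level 0 are then rows of the next Schur complement, and they have level 0 because $\sigma=0$. The pivot rows are non-positive on all earlier quantities, so the inherited rows of level 2 remain non-positive. Both properties therefore hold in stage $t-1$, and Theorem 1 applies. □
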